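# Differential Privacy Refutation via Finite Unrolling: A Short Proof of the SuperDP Proof Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Goharshady and Žikelić proved that an almost-surely terminating probabilistic program violates $\epsilon$-differential privacy if and only if it has an expectation super/sub-martingale witness. Their soundness proof imports expectation bounds that rest on two optional stopping theorems. Their completeness proof is a separate argument about infinite-horizon reachability probabilities. We derive both directions from one elementary lemma, which says that expected values after $n$ program steps converge to the expected value on output. The proof is self-contained and uses no martingale theorem and no fixed-point equation. It covers the full statement, including continuous sampling, unbounded functions over outputs, and all four side conditions of the rule.

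## 1 Introduction

*Differential privacy.* A randomized program is $\epsilon$-differentially private ($\epsilon$-DP) if replacing an input by a similar one multiplies the probability of each output event by at most $e^\epsilon$ [6]. Refuting this property means showing that some event breaks the bound. In programs with loops and continuous sampling, the probabilities involved are rarely available in closed form.

*Refutation by witnesses.* The SuperDP method [1] avoids computing these probabilities. Its *witness* consists of two similar inputs, a non-negative function $f$ over outputs, and two functions over program states. The latter satisfy one-step inequalities and bound the expectation of $f$ from below and from above. The main theorem of that work [1, Theorem 4.6] says that an almost-surely terminating program has a witness exactly when it is not $\epsilon$-DP.

*Previous approach.* The only earlier proof that we know is the one in [1]. It has three ingredients:

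1. *Expectation bounds.* The validity of the two bounds is imported from [2]. It rests on the classical optional stopping theorem (OST) [13] for three of the rule's side conditions, and on an extended OST [11] for the fourth.
2. *Comparison of integrals.* The privacy inequality is lifted from events to $f$ through a supremum over finite partitions.
3. *Exact reachability probabilities.* Following [3], completeness uses the probability of eventually producing an output in a given set. As a function of the starting state, this probability must be measurable and must satisfy a fixed-point equation.

*Our contributions.* Our starting point is that the final inequality in a witness is strict, so approximate probabilities suffice. We stop the program after $n$ steps and score the unfinished runs as $0$ for the lower bound and as $1$ for the upper bound. The required one-step inequalities then follow from monotonicity. What remains of completeness is a convergence statement, and the same statement also gives soundness. For almost-surely terminating programs we obtain:

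1. *One lemma for both directions.* We prove [1, Theorem 4.6] from a single application of dominated convergence.
2. *Finite witnesses.* Every violation of $\epsilon$-DP has a witness obtained by unrolling the program for finitely many steps.

## 2 Overview

**Example 1 (Running example: repeated flipping).** The following program has the similar inputs $0$ and $1$. We count one loop iteration as one step.

```
Input:  x ∈ {0,1}
repeat  x := 1 - x  until prob(0.5)
Output: x
```

The number of flips is odd with probability $2/3$. Hence the event $A=\{1\}$ has probability $2/3$ on input $0$ and $1/3$ on input $1$, and the program is not $\epsilon$-DP for $\epsilon<\ln 2$.

*Our approach: one sequence, read in two directions.* Let $g$ and $h$ be functions over states that equal $f$ upon termination. Suppose that, in expectation, a program step never decreases $g$ and never increases $h$. Let $S_n$ be the state after $n$ steps, and let $\mathbb E_1,\mathbb E_2$ denote expectation on the two inputs. Then the gap

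$$\Delta_n=\mathbb E_1[g(S_n)]-e^\epsilon\,\mathbb E_2[h(S_n)]$$

is non-decreasing. Under the side conditions of the rule, it converges to the corresponding gap $\Delta_\infty$ for $f$ on output. A witness requires $\Delta_0>0$.

- *Soundness.* If $\Delta_0>0$, then $\Delta_\infty>0$, so some level set of $f$ violates privacy.
- *Completeness.* Let $f$ be the indicator of a violating event, and put $g=0$ and $h=1$ before termination. Then $\Delta_\infty>0$, so $\Delta_n>0$ for some $n$. Replacing $g$ and $h$ by their $n$-step expectations turns $\Delta_n$ into $\Delta_0$.

*Novelty and limitations.* The estimate inside our lemma is classical, and the $n$-step bounds are those of interval iteration (see Section 5). Our contribution is to combine them so that one limit proves the whole theorem. As in the completeness proof of [1], the witnesses need not be polynomial. We make no claim about the synthesis algorithm of [1].

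## 3 Preliminaries

We use the setting of [1]. From measure theory we need dominated convergence, the Fubini–Tonelli theorem and the definition of conditional expectation.

### 3.1 Probabilistic Programs

*Probabilistic control-flow graphs.* A program is given by a probabilistic control-flow graph (pCFG) $\mathcal C$. It has finitely many locations, including an initial location $\ell_{in}$ and a terminal location $\ell_{out}$. It has finitely many real variables, some of which are output variables, and a set $\theta_{in}$ of input valuations. A *state* is a pair $(\ell,\mathbf x)$ of a location and a valuation. It is *terminal* if $\ell=\ell_{out}$.

Each of the finitely many transitions has a source location, a Borel guard, a distribution $\mathit{Pr}$ over target locations, and an update. An update does nothing, assigns a Borel expression to a variable, or samples a variable from a distribution. Exactly one transition is enabled at each state. At terminal states it is a self-loop without update.

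A *state function* is a real-valued Borel function over states. An *invariant* $I$ is a set of states containing all reachable ones, so every run stays in $I$.

*Semantics.* For a state function $v$, define

$$(Kv)(\ell,\mathbf x)=\sum_{\ell'}\mathit{Pr}(\ell')\,\mathbb E[v(\ell',\mathbf x')],$$

where $\mathit{Pr}$ and the updated valuation $\mathbf x'$ come from the transition enabled at $(\ell,\mathbf x)$. On input $\mathbf x$, the run is the Markov chain $S_0,S_1,\dots$ with kernel $K$ and $S_0=(\ell_{in},\mathbf x)$. We write $\mathbb P_{\mathbf x}$ for its law, $\mathbb E_{\mathbf x}$ for the expectation, $\mathcal F_n=\sigma(S_0,\dots,S_n)$, and $T$ for the first time at which the state is terminal.

We use only the following immediate consequences of this definition.

- **(K1)** $K$ maps $[0,1]$-valued state functions to $[0,1]$-valued state functions and preserves their pointwise order.
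- **(K2)** $Kv=v$ at terminal states, and $S_n=S_T$ for $n\ge T$.
- **(K3)** If $v(S_{n+1})$ is integrable, then $\mathbb E_{\mathbf x}[v(S_{n+1})]=\mathbb E_{\mathbf x}[(Kv)(S_n)]$. In particular, $\mathbb E_{\mathbf x}[v(S_n)]=(K^nv)(\ell_{in},\mathbf x)$ for bounded $v$.

*Termination.* The pCFG is *almost-surely (a.s.) terminating* if $\mathbb P_{\mathbf x}[T<\infty]=1$ for all $\mathbf x\in\theta_{in}$. In [1], this assumption is part of the definitions of privacy and of expectation super- and submartingales. We make it throughout.

### 3.2 Differential Privacy

Let $\mathbf x^{out}$ be the restriction of $\mathbf x$ to the output variables. The *output distribution* $\mu_{\mathbf x}$ is the law of the output variables of $S_T$ under $\mathbb P_{\mathbf x}$. We regard a Borel function $f$ over outputs also as the state function $f(\ell,\mathbf x)=f(\mathbf x^{out})$.

**Definition 3.1 (Differential privacy).** Fix a similarity relation $\sim_\Phi$ on $\theta_{in}$ and $\epsilon\ge0$. The pCFG is *$\epsilon$-DP* if $\mu_{\mathbf x^1}(A)\le e^\epsilon\mu_{\mathbf x^2}(A)$ for all inputs $\mathbf x^1\sim_\Phi\mathbf x^2$ and all Borel sets $A$ of outputs.

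## 4 Soundness and Completeness of the Proof Rule

Fix an a.s. terminating pCFG $\mathcal C$ and an invariant $I$. Section 4.1 recalls the components of a witness and proves the convergence lemma. Section 4.2 proves the theorem.

### 4.1 Background: Expectation Supermartingales and Submartingales

Let $f$ be a real-valued Borel function over outputs.

**Definition 4.1 (U/LESMs [2]).** A state function $\eta$ is *zero on output* if it vanishes at the terminal states in $I$. Such an $\eta$ is

- an *upper expectation supermartingale (UESM)* for $f$ if $\eta+f\ge K(\eta+f)$ on $I$;
- a *lower expectation submartingale (LESM)* for $f$ if $\eta+f\le K(\eta+f)$ on $I$.

**Definition 4.2 (OST-soundness [2]).** For a state function $\eta$, put $Y_n=(\eta+f)(S_n)$ and $D_n=|Y_{n+1}-Y_n|$. The triple $(\mathcal C,\eta,f)$ is *OST-sound* if, on each input, every $Y_n$ is integrable and one of the following holds for suitable constants:

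- **(C1)** $T<c$ almost surely.
- **(C2)** $|Y_n|<c$ for all $n$.
- **(C3)** $\mathbb E[T]<\infty$, and $\mathbb E[D_n\mid\mathcal F_n]<c$ for all $n$.
- **(C4)** $\mathbb P[T>n]\le c_1e^{-c_2n}$ and $D_n\le Mn^d$ for all sufficiently large $n$, where $c_2>0$.

**Remark 1.** In [1], the step bound in (C4) is printed with different indices on its two sides, and $c_2>0$ is implicit. We follow the explanation given in words there; see also [3, Definition 2]. We require the step bound only for large $n$, and we let the condition and its constants depend on the input. This can only strengthen soundness. Completeness loses nothing, because our witnesses satisfy (C2) with $c=2$ on every input.

The following lemma assumes no one-step inequality.

**Lemma 4.3 (Convergence).** *Let $\mathcal C$ be a.s. terminating, let $\eta$ be zero on output, and let $(\mathcal C,\eta,f)$ be OST-sound. Then, for every input $\mathbf x$, the function $f$ is $\mu_{\mathbf x}$-integrable and*

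$$\lim_{n\to\infty}\mathbb E_{\mathbf x}[(\eta+f)(S_n)]=\int f\,d\mu_{\mathbf x}.$$

*Proof.* By (K2), and since $\eta$ is zero on output, $Y_n=f(S_T)$ for $n\ge T$. Thus $Y_n\to f(S_T)$ almost surely. By dominated convergence, it suffices to bound all $|Y_n|$ by one integrable random variable.

Under (C2), take the constant $c$. Otherwise take $|Y_0|+\sum_n D_n$. Each $D_n$ is integrable and vanishes outside the event $\{T>n\}\in\mathcal F_n$. Hence, for all large $n$,

$$\mathbb E_{\mathbf x}[D_n]\le\begin{cases}0&\text{under (C1)},\\ c\,\mathbb P_{\mathbf x}[T>n]&\text{under (C3)},\\ Mc_1\,n^de^{-c_2n}&\text{under (C4)}.\end{cases}$$

All three bounds are summable, the second because $\sum_{n\ge0}\mathbb P_{\mathbf x}[T>n]=\mathbb E_{\mathbf x}[T]$. So $|Y_0|+\sum_nD_n$ is integrable. ∎

### 4.2 Proof Rule for Differential Privacy Refutation

**Definition 4.4 (Witness [1]).** An *expectation super/sub-martingale witness for $\epsilon$-DP refutation* is a tuple $(\mathbf x^1,\mathbf x^2,f,U_f,L_f)$ with the following properties, where $s_i=(\ell_{in},\mathbf x^i)$:

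- **(R1)** $\mathbf x^1,\mathbf x^2\in\theta_{in}$ and $\mathbf x^1\sim_\Phi\mathbf x^2$.
- **(R2)** $f$ is a Borel function from outputs to $[0,\infty)$.
- **(R3)** $L_f$ is an LESM for $f$, and $(\mathcal C,L_f,f)$ is OST-sound.
- **(R4)** $U_f$ is a UESM for $f$, and $(\mathcal C,U_f,f)$ is OST-sound.
- **(R5)** $(L_f+f)(s_1)>e^\epsilon\,(U_f+f)(s_2)$.

**Theorem 4.5 (Soundness and completeness, [1, Theorem 4.6]).** *Let $\mathcal C$ be an a.s. terminating pCFG with invariant $I$ and similarity relation $\sim_\Phi$, and let $\epsilon\ge0$. Then $\mathcal C$ is not $\epsilon$-DP if and only if it has a witness satisfying (R1)–(R5).*

*Proof.* We abbreviate $\mathbb E_{\mathbf x^i}$ and $\mu_{\mathbf x^i}$ to $\mathbb E_i$ and $\mu_i$.

**(1) Soundness.** Given a witness, put $g=L_f+f$ and $h=U_f+f$. Runs stay in $I$, where $g\le Kg$ and $h\ge Kh$. By (K3), the sequence $\mathbb E_1[g(S_n)]$ is non-decreasing and the sequence $\mathbb E_2[h(S_n)]$ is non-increasing. They start at $g(s_1)$ and $h(s_2)$, and Lemma 4.3 identifies their limits. With (R5), this gives

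$$\int f\,d\mu_1\;\ge\;g(s_1)\;>\;e^\epsilon h(s_2)\;\ge\;e^\epsilon\int f\,d\mu_2.\tag{1}$$

Since $f\ge0$, we have $\int f\,d\mu_i=\int_0^\infty\mu_i(f>t)\,dt$. Hence $\mu_1(f>t)>e^\epsilon\mu_2(f>t)$ for some $t$, and $\mathcal C$ is not $\epsilon$-DP.

**(2) Completeness.** Choose inputs $\mathbf x^1\sim_\Phi\mathbf x^2$ and a Borel set $A$ with $\mu_1(A)>e^\epsilon\mu_2(A)$, and let $f=\mathbf 1_A$. Put $g_0=h_0=f$ at terminal states, and $g_0=0$, $h_0=1$ at all other states. Define

$$g_n=K^ng_0,\qquad h_n=K^nh_0 .$$

By (K1) and (K2), these are $[0,1]$-valued state functions that equal $f$ at terminal states. In particular, $g_0\le g_1$ and $h_0\ge h_1$, because $g_0$ is the smallest such function and $h_0$ is the largest. Applying $K^n$ gives

$$g_n\le Kg_n,\qquad h_n\ge Kh_n.$$

So for every $n$, the functions $L_f=g_n-f$ and $U_f=h_n-f$ yield a tuple satisfying (R1)–(R4), where OST-soundness holds by (C2) with $c=2$. By (K3) and Lemma 4.3, applied to $g_0-f$ and $h_0-f$,

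$$g_n(s_1)-e^\epsilon h_n(s_2)=\mathbb E_1[g_0(S_n)]-e^\epsilon\,\mathbb E_2[h_0(S_n)]\;\longrightarrow\;\mu_1(A)-e^\epsilon\mu_2(A).\tag{2}$$

The limit is positive, so (R5) holds for all large $n$. ∎

**Example 2 (Witness for the running example).** In Example 1, take $\mathbf x^1=0$, $\mathbf x^2=1$ and $A=\{1\}$. The construction gives:

| $n$ | 0 | 1 | 3 | 5 | limit |
|---|---|---|---|---|---|
| $g_n(s_1)$ | $0$ | $1/2$ | $5/8$ | $21/32$ | $2/3$ |
| $h_n(s_2)$ | $1$ | $1/2$ | $3/8$ | $11/32$ | $1/3$ |

Three steps give a witness for every $\epsilon<\ln(5/3)$, and five steps give one for every $\epsilon<\ln(21/11)$. Each $\epsilon<\ln2$ is covered by some finite $n$.

**Remark 2 (Approximate privacy).** For $\delta\ge0$, the notion of $(\epsilon,\delta)$-DP adds $\delta$ to the right-hand side in Definition 3.1. Its refutation is left as future work in [1]. The proof above shows that an a.s. terminating pCFG is not $(\epsilon,\delta)$-DP if and only if some tuple satisfies (R1)–(R4), the extra requirement $f\le1$, and

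$$(L_f+f)(s_1)>e^\epsilon\,(U_f+f)(s_2)+\delta .$$

For soundness, the argument for (1) now gives $\int_0^1\big(\mu_1(f>t)-e^\epsilon\mu_2(f>t)\big)\,dt>\delta$, so the integrand exceeds $\delta$ somewhere. For completeness, a violating event makes the limit in (2) exceed $\delta$.

## 5 Related Work

*Martingale-based refutation.* U/LESMs and OST-soundness were introduced in [2] to refute program equivalence, building on [8, 11]. Completeness of that rule was proved in [3]. The privacy rule and Theorem 4.5 are due to [1]. From these works we keep the choice of $f$ as an indicator and the use of (C2) for completeness. They take both bounds to be exact reachability probabilities, whereas we use finite-horizon approximations.

*Optional stopping.* Dominating a process by the sum of its absolute increments is the standard device in proofs of the classical OST [13] and its extension [11]. We claim no novelty for this estimate. Hark et al. [8] relate the soundness of inductive lower bounds to the convergence of iterates and to uniform integrability. Schreuder et al. [10] use an integrable dominating function as a common precondition for optional stopping. Their result could replace the two OSTs behind [1], but one would still have to verify the precondition and prove completeness separately. Here the program already stops the process, so the domination estimate and a monotone sequence of real numbers are enough.

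*Interval iteration.* Iterating from $0$ and from $1$ to enclose a reachability probability is known from finite Markov decision processes [5, 7]. In that setting, [4] uses it to produce inductive certificates. The functions $g_n$ and $h_n$ are these iterates on a general state space.

*Privacy and bounded tests.* The passage between events and $[0,1]$-valued functions in Remark 2 is familiar from the hypothesis-testing view of differential privacy [9, 12].

## 6 Conclusion

For almost-surely terminating programs, soundness and completeness of the SuperDP proof rule both follow from the convergence of $n$-step expectations. A non-decreasing sequence with a positive first term has a positive limit, which gives soundness. A sequence with a positive limit has a positive term, which gives completeness. The resulting witnesses are finite unrollings of the program. Our argument does not determine when a polynomial witness exists, which is what the automated method of [1] requires.

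## References

[1] K. Chatterjee, E. K. Goharshady, Đ. Žikelić. SuperDP: Differential Privacy Refutation via Supermartingales. arXiv:2603.26215, 2026.

[2] K. Chatterjee, E. K. Goharshady, P. Novotný, Đ. Žikelić. Equivalence and Similarity Refutation for Probabilistic Programs. PLDI 2024. arXiv:2404.03430.

[3] K. Chatterjee, E. K. Goharshady, P. Novotný, Đ. Žikelić. Refuting Equivalence in Probabilistic Programs with Conditioning. arXiv:2501.06579, 2025.

[4] K. Chatterjee, T. Quatmann, M. Schäffeler, M. Weininger, T. Winkler, D. Zilken. Fixed Point Certificates for Reachability and Expected Rewards in MDPs. arXiv:2501.11467, 2025.

[5] T. Brázdil et al. Verification of Markov Decision Processes Using Learning Algorithms. ATVA 2014.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating Noise to Sensitivity in Private Data Analysis. TCC 2006.

[7] S. Haddad, B. Monmege. Reachability in MDPs: Refining Convergence of Value Iteration. Reachability Problems, LNCS 8762, 125–137, 2014.

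[8] M. Hark, B. L. Kaminski, J. Giesl, J.-P. Katoen. Aiming Low Is Harder: Induction for Lower Bounds in Probabilistic Program Verification. POPL 2020. arXiv:1904.01117.

[9] P. Kairouz, S. Oh, P. Viswanath. The Composition Theorem for Differential Privacy. ICML 2015.

[10] A. Schreuder, L. Winkler, L. Kovács, C.-H. L. Ong. Polynomial Invariants for Probabilistic Transition Systems with Unbounded Support. arXiv:2609.02446, 2026.

[11] P. Wang, H. Fu, A. K. Goharshady, K. Chatterjee, X. Qin, W. Shi. Cost Analysis of Nondeterministic Probabilistic Programs. PLDI 2019. arXiv:1902.04659.

[12] L. Wasserman, S. Zhou. A Statistical Framework for Differential Privacy. Journal of the American Statistical Association 105, 375–389, 2010.

[13] D. Williams. *Probability with Martingales.* Cambridge University Press, 1991.
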